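# Grouped Double Explore-then-Commit: The Exact Price of Asymptotic Optimality in Rounds and Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-armed bandits with subgaussian rewards and a known horizon $T$. Jin, Xu, Xiao and Gu showed that, for two arms, the asymptotically optimal regret can be reached with a constant expected number of rounds. Later work reduced the expectation to $3+o(1)$, with $O(\log\log T)$ rounds in the worst case. We determine exactly what is possible under hard limits of $M$ rounds and $S$ arm switches. An asymptotically optimal policy exists if and only if $M\ge4$, $S\ge 2K$ and $(M-3)(S-2K+2)\ge K-1$. For every such triple $(K,M,S)$ we also find the best exponent of the worst-case regret among asymptotically optimal policies. At a given exponent, asymptotic optimality costs exactly three extra rounds, or exactly $2K-1$ extra switches. For $K\ge4$ these two minima cannot be attained together. For two arms with a known gap $\Delta$, the best asymptotic rate is $1/\Delta$ with three rounds and $1/(2\Delta)$ with four.

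## 1 Introduction

A bandit instance has $K\ge2$ arms. Pulls of arm $i$ return i.i.d. 1-subgaussian rewards with mean $\mu_i$. Write $\Delta_i=\max_k\mu_k-\mu_i$, and let $T_i$ be the number of pulls of arm $i$ among the $T$ pulls. The regret is
$$R_\mu(T)=\sum_i\Delta_i\,\mathbb E[T_i].$$
A policy, which may depend on $T$, is *asymptotically optimal* if
$$\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T}\le\sum_{i:\Delta_i>0}\frac2{\Delta_i}\tag{1}$$
on every instance, including those with several optimal arms. For unit-variance Gaussian rewards this constant cannot be lowered (Lai and Robbins, 1985). The *worst-case regret* $W(T)$ is the supremum of $R_\mu(T)$ over instances with means in $[0,1]$.

A batched policy works in *rounds*. At the start of a round it fixes a nonempty list of pulls, called the schedule of the round. The schedule and its length may depend on a random seed and on the rewards of earlier rounds. A *switch* is a pair of consecutive pulls of different arms. An *$(M,S)$-policy* never uses more than $M$ rounds or more than $S$ switches. Either limit may be infinite.

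The double explore-then-commit (DETC) algorithm of Jin et al. (2021a) satisfies (1). For two arms, its batched version does so with $O(1)$ rounds in expectation. Ren, Jin and Xu (2024) obtained $3+o(1)$ expected rounds for any number of arms with a unique best arm, and proved that three are needed. These expectations are taken on a fixed instance as $T\to\infty$, so they do not give a deadline that holds on every run. Jin et al. (2021a) also asked how asymptotic and minimax guarantees can be combined under batching. This leads to the following question.

> *Which budgets of rounds and switches allow asymptotic optimality, and how small can the worst-case regret then be?*

### 1.1 Our Contributions

We answer the question for all $K$, $M$ and $S$. Put
$$\alpha_q=\frac1{2-2^{-q}},\qquad\text{so that }\alpha_0=1,\ \alpha_1=\tfrac23,\ \alpha_2=\tfrac47,\dots$$
Call an integer $q\ge0$ *admissible* if
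$$M\ge q+4,\qquad S\ge2K+q(K-1),\qquad (S-2K+2)\sum_{j=1}^{M-q-3}\frac1{(q+1)^{j}}\ge K-1.\tag{2}$$

**Theorem 1.1.** *Fix $K\ge2$ and $M,S\in\mathbb N\cup\{\infty\}$.*

1. *If $q$ is admissible, there is an asymptotically optimal $(M,S)$-policy with $W(T)=O(T^{\alpha_q}\sqrt{\log T})$.*
2. *If $0$ is not admissible, no $(M,S)$-policy is asymptotically optimal.*
3. *If $q$ is the largest admissible integer, every asymptotically optimal $(M,S)$-policy has $W(T)\ge T^{\alpha_q-o(1)}$.*

Parts 2 and 3 remain true if the constant $2$ in (1) is replaced by any larger constant.

Taking $q=0$ shows that four rounds are necessary and sufficient for (1), whatever the number of arms. With $M\ge4$ rounds, the least sufficient number of switches is
$$2K-2+\max\Big\{2,\Big\lceil\frac{K-1}{M-3}\Big\rceil\Big\}.$$

When only one resource is limited, the theorem can be compared with the known minimax exponents. The table gives the value of $q$ for which $\alpha_q$ is the best exponent.

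| Limit | All policies | Asymptotically optimal policies |
|---|---|---|
| $M$ rounds | $M-1$ (Perchet et al., 2016; Gao et al., 2019) | $M-4$ |
| $S$ switches | $\lfloor\frac{S-1}{K-1}\rfloor$ (Simchi-Levi and Xu, 2019) | $\lfloor\frac{S-2K}{K-1}\rfloor$ |

So (1) costs exactly three rounds, or exactly $2K-1$ switches. If the first two conditions in (2) are equalities, the third reduces to $K\le3$. For $K\ge4$ the two resources must therefore be traded against each other.

We prove two further results. Three extra rounds make any policy asymptotically optimal while preserving the order of its minimax and instance-dependent bounds (Corollary 3.4). For a known gap, we find the exact rates for three and for four rounds (Theorem 3.1).

**Notation.** We write $[K]=\{1,\dots,K\}$ and $e_i$ for the $i$-th unit vector. Throughout,
$$L=\log T,\qquad \eta=L^{-1/4},\qquad n=\lceil L^{3/4}\rceil,\qquad N=\lceil4L^{3/2}\rceil.$$
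The letter $c$ denotes a universal constant. Gaussian rewards have unit variance. A *block* is a sequence of consecutive pulls of one arm. The *current arm* is the arm pulled most recently.

## 2 Related Work

Garivier, Kaufmann and Lattimore (2016) showed that a single uniform exploration phase followed by commitment loses a factor of two in the asymptotic rate. DETC removes this loss by sampling the apparent best arm heavily and then testing the other arms against it. We use this idea. We also use the idea of Jin et al. (2021a) of calling a second algorithm when the test is inconclusive.

A short pilot round, followed by a test sized from the pilot and a rarely used fallback, appears in Jin et al. (2023) for best arm identification and in Ren, Jin and Xu (2024) for linear bandits. The latter is the closest work. It combines asymptotic optimality with near-minimax regret, using $O(\log\log T)$ rounds in the worst case. In hypothesis testing, Lorden (1983) showed that three stages can be asymptotically efficient while two cannot. The gap between four and three rounds is a bandit counterpart of that fact.

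The four-round upper bound by itself is a short step from these designs. The main new parts of this paper are the lower bounds, the grouping of the tests, and the exact characterization (2).

Minimax regret under a round limit was studied by Perchet et al. (2016) and Gao et al. (2019), and under a switch limit by Simchi-Levi and Xu (2019). Our last stage is their elimination scheme, and the polynomial thresholds in Lemma D.1 follow their lower bounds. Agrawal, Hegde and Teneketzis (1988) attained the Lai–Robbins bound with $o(\log T)$ expected switches. If the horizon is unknown, a constant number of rounds is impossible (Jin et al., 2021b).

## 3 Double Explore-then-Commit Strategies with Hard Budgets

### 3.1 Warm-Up: The Known Gap Setting

Let $K=2$, and suppose that the policy knows $\Delta=|\mu_1-\mu_2|>0$ but not the means. Call $\limsup_T R_\mu(T)/\log T$ the rate on $\mu$. Garivier et al. (2016) proved that a policy with subpolynomial regret on all Gaussian instances with gap $\Delta$ has rate at least $1/(2\Delta)$ on them.

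**Theorem 3.1.** *In the known gap setting:*

1. *some $(4,4)$-policy has rate at most $1/(2\Delta)$ on every instance;*
2. *some three-round policy has rate at most $1/\Delta$ on every instance;*
3. *every three-round policy has rate at least $1/\Delta$ on some Gaussian instance.*

The proof is in Appendix A. Part 3 shows our lower bound method in its simplest form. We let the policy see a clear leader until it has scheduled a short test of the other arm. From then on we give both arms the same mean. These rewards do not come from any bandit instance. They are, however, likely enough under two instances with different best arms that the policy cannot safely commit.

### 3.2 Grouped DETC for $K$-Armed Bandits with Unknown Gaps

Testing all arms in one round saves rounds. If that test is inconclusive, however, all tested arms may need another visit, and this costs switches. We therefore test the arms in groups and stop testing at the first inconclusive group.

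The algorithm ends by calling a base policy $\mathcal B$. This policy is given $T$, a set of arms, the number of remaining pulls and the current arm. It uses only the rewards that it collects itself.

---

**Algorithm 1: Grouped DETC**

**Input:** $T$, positive group sizes $g_1,\dots,g_m$ with sum $K-1$, and $\mathcal B$.

*Stage I: Explore all arms (one round).*

1. Pull arms $1,\dots,K$ in this order, each in a block of length $n$. Let $X_i$ be the block averages.
2. If $X_K\ge\max_iX_i-6\eta$, set $\ell=K$. Otherwise let $\ell$ maximize $X_i$.
3. Set $D_i=X_\ell-X_i$ and $F=\{i:D_i>6\eta\}$. For $i\in F$, set $s_i=\max\{n,\lceil2L/(D_i-5\eta)^2\rceil\}$.
4. List $F$ by decreasing index and cut it into groups $G_1,G_2,\dots$ of sizes $g_1,g_2,\dots$. The last group may be short, and $G_1=\emptyset$ if $F=\emptyset$.

*Stage II: Test the groups against $\ell$ (at most $m$ rounds).* For $j=1,2,\dots$:

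5. In one round, pull each $i\in G_j$ in a block of length $s_i$, with average $Y_i$. For $j=1$ the round also contains a block of $N$ pulls of $\ell$, with average $Z_\ell$. The order in that round is arm $K$, then $\ell$ if $\ell\ne K$, then the rest of $G_1$.
6. Discard each $i\in G_j$ with $Z_\ell-Y_i\ge D_i-4\eta$.
7. Leave the stage if some arm of $G_j$ was not discarded, or if no group is left.

*Stage III: Explore the remaining arms (one round, skipped if only $\ell$ remains).*

8. Pull each remaining arm $i\ne\ell$ in a block of length $N$, with average $Z_i$. Start with the current arm if it is one of them.

*Stage IV: Commit or call the base policy.*

9. Let $V$ be the set of remaining arms whose $Z_i$ is within $2\eta$ of the largest such value. If $|V|=1$, pull that arm to the end. Otherwise run $\mathcal B$ on $V$.

---

Step 2 ensures that either $\ell=K$ or $K\in G_1$, so the second round begins without a switch. For $L\ge1$ we have $s_i\le N$. The algorithm is used for $T\ge T_0(K)$, a threshold specified in Appendix B. For smaller $T$ we run $\mathcal B$ on all arms from the start.

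Let $R^{\mathcal B}_\mu(T)$ be the largest regret of a call to $\mathcal B$ on a set that contains an optimal arm and only arms with $\Delta_i\le4\eta$.

**Theorem 3.2.** *For $T\ge T_0(K)$, any group sizes and any $\mathcal B$, Algorithm 1 satisfies*
$$R_\mu(T)\le\sum_{i:\Delta_i>0}\min\Big\{\frac{2L}{\Delta_i}\Big(1+c\min\Big\{1,\frac\eta{\Delta_i}\Big\}\Big)+cL^{3/4}\Delta_i,\ \ cL^{3/2}\Delta_i\Big\}+R^{\mathcal B}_\mu(T).\tag{3}$$
*On each fixed instance, $R_\mu(T)\le\sum_{i:\Delta_i>0}2L/\Delta_i+O(L^{3/4})$, so the algorithm is asymptotically optimal. If $m=1$ and the best arm is unique, the expected number of rounds is $3+o(1)$.*

The proof is in Appendix B.

### 3.3 Minimax and Asymptotically Optimal Grouped DETC

Let $\mathcal B_q$ be the following elimination policy. Put
$$\kappa=(T/K)^{\alpha_q},\qquad t_j=\lceil\kappa^{2-2^{1-j}}\rceil,\qquad w_j=2\sqrt{L/t_j}.$$
In its round $j=1,\dots,q$, it pulls every active arm in a block of length $t_j$, starting with the current arm if that arm is active. It then removes the arms whose block average is more than $2w_j$ below the largest. In its round $q+1$ it commits to any active arm. It stops whenever the horizon is reached.

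For admissible $q$, put $\Gamma=S-2K+2$ and $u_1=K-1$. While $u_j>0$, set
$$g_j=\min\{u_j,\ \Gamma-qu_j\},\qquad u_{j+1}=u_j-g_j.\tag{4}$$
These sizes are positive because $\Gamma\ge2+q(K-1)$. For $q\ge1$ the later groups may be larger, since each discarded arm frees $q$ switches.

**Theorem 3.3.** *Let $q$ be admissible. Algorithm 1 with the sizes (4) and base policy $\mathcal B_q$ is an $(M,S)$-policy. For $T\ge T_0(K)$ it satisfies*
$$W(T)\le c\,(q+1)K^{1-\alpha_q}T^{\alpha_q}\sqrt{\log T}.$$

The proof is in Appendix C. Theorems 3.2 and 3.3 give part 1 of Theorem 1.1. Other base policies give the following reduction, proved in Appendix B.

**Corollary 3.4.** *Suppose that $\mathcal B$ uses at most $M_0(T)$ rounds. Suppose that on every set of arms with means in $[0,1]$ its regret is $O(\sqrt{KT})$, or $O(\sum_{i:\Delta_i>0}\log(e+T\Delta_i^2)/\Delta_i)$, or both. Then Algorithm 1 with $m=1$ has the same bounds up to universal constants. It is also asymptotically optimal and uses at most $M_0(T)+3$ rounds.*

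## 4 Lower Bounds on Rounds and Switches

The converse needs only Gaussian instances with bounded means, and it does not need the exact constant in (1).

**Theorem 4.1.** *Let $q\ge0$. Suppose that an $(M,S)$-policy has the following properties on Gaussian instances with means in $[0,1]$.*

- **(H1)** *For some $C_0>0$, every instance satisfies $\limsup_T R_\mu(T)/\log T\le C_0\sum_{i:\Delta_i>0}1/\Delta_i$.*
- **(H2)** *If $q\ge1$, there is $\beta\in(0,\alpha_{q-1})$ such that $\sup_\mu R_\mu(T)\le T^\beta$ for infinitely many $T$.*

*Then $q$ is admissible. The conclusion $M\ge q+4$ holds even if (H1) is weakened to $R_\mu(T)=O(\log T)$ for each fixed $\mu$.*

The proof is in Appendix D. The case $q=0$ gives part 2 of Theorem 1.1. Applying the theorem to the successor of the largest admissible integer gives part 3. The last sentence shows that no three-round policy has logarithmic regret on all instances.

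The proof shows that every policy satisfying (H1) tests the arms in groups, on an event of constant probability. Once the test of group $j$ has been scheduled, we make that group and all later groups tie with the leader. The policy must have enough rounds and switches left to resolve the tie. This forces $g_j+qu_j\le S-2K+2$, which is the constraint used in (4).

## 5 Conclusion

For fixed $K$, $M$ and $S$, condition (2) decides whether asymptotic optimality is possible and determines the best accompanying worst-case exponent. The bounds on rounds and switches are exact. The bounds on worst-case regret agree up to a factor $T^{o(1)}$, which we do not determine. The lower bound also leaves open the case in which $K$ grows with $T$.

## Appendix A: Proof of Theorem 3.1

We use the standard bound $\exp(-sx^2/2)$ on the probability that an average of $s$ rewards exceeds its mean by $x$. The same bound holds for the lower tail. For the difference of two independent averages of $s$ rewards, the bound is $\exp(-sx^2/4)$.

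For the lower bounds, let $\mathcal F_r$ be generated by the seed and the rewards of rounds $1,\dots,r-1$. The schedule of round $r$ is $\mathcal F_r$-measurable. In particular, the index of the last round is a stopping time, and all actions are known at that time.

An *environment* assigns an $\mathcal F_r$-measurable mean to each pull of round $r$. The reward is this mean plus independent standard Gaussian noise. Gaussian instances are environments. We use the same symbol for an environment and for the law of the run in it.

We couple environments by giving them the same seed and the same noise. If the means agree before time $t$, the actions agree through time $t$. If the means agree before round $r$, the schedules agree through round $r$.

**Lemma A.1.** *Let $0<v<w$ be constants. For each $T$, let $P,Q$ be environments, $\rho$ a stopping time, and $E\in\mathcal F_\rho$ an event on which $\rho$ is finite. Suppose that on $E$ the squared differences between the means of $P$ and $Q$, summed over the pulls before round $\rho$, are at most $2vL$. If $P(E)\le T^{-w+o(1)}$, then $Q(E)\to0$.*

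This is a standard change of measure, proved in Appendix E. Below, $T$ is large.

**Four rounds.** In round 1, pull each arm $n$ times, and let $\ell$ be the arm with the larger average. In round 2, starting with the current arm, pull $\ell$ a further $N$ times and the other arm $s=\lceil2L/(2\Delta-3\eta)^2\rceil$ times. Call these averages $Z$ and $Y$.

If $Z-Y\ge\Delta-2\eta$, commit to $\ell$. Otherwise pull the other arm $N$ times, with average $Z'$, and commit according to the larger of $Z$ and $Z'$. Each round adds at most one switch.

The arm $\ell$ is wrong with probability at most $e^{-n\Delta^2/4}=o(1/N)$. If $\ell$ is right, the test fails with probability at most $T^{-2}+e^{-s\eta^2/2}=o(1/N)$.

If $\ell$ is wrong and the test passes, then either $Z>\mu_\ell+\eta$, or $Y$ is at least $2\Delta-3\eta$ below its mean. This has probability at most $T^{-2}+T^{-1}$. The comparison of $Z$ and $Z'$ is wrong with probability at most $e^{-N\Delta^2/4}=o(1/T)$. Hence
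$$R_\mu(T)\le\Delta(n+s)+O(1)=(1+o(1))\frac L{2\Delta}.$$

**Three rounds.** Pull each arm $s=\lceil4L/(2\Delta-\eta)^2\rceil$ times. If the averages differ by at least $\Delta-\eta$, commit to the leader. Otherwise pull each arm $N$ more times and commit according to the new averages.

The first commitment is made to the wrong arm with probability at most $1/T$. The extra exploration has probability at most $e^{-s\eta^2/4}=o(1/N)$, and it errs with probability $o(1/T)$. Hence $R_\mu(T)\le\Delta s+O(1)=(1+o(1))L/\Delta$.

**Lower bound.** Suppose that a three-round policy has rate at most $\theta/\Delta$, with $\theta<1$, on each of $(\Delta,0)$, $(0,\Delta)$ and $(0,-\Delta)$. Let $a$ count the pulls of arm 1 in round 1. Let $b$ count the pulls of arm 2 in rounds 1 and 2.

The law of $a$ does not depend on the instance, so the regret on $(0,\Delta)$ bounds $\mathbb E[a]$. Thus under $(\Delta,0)$ we have $\mathbb E[a+b]\le(2\theta+o(1))L/\Delta^2$. Fix $v\in(\theta,1)$. By Markov's inequality, the event $H=\{\Delta^2(a+b)\le2vL\}$ has probability at least $1-\theta/v-o(1)$.

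Let $Q$ give mean $\Delta$ to arm 1 in round 1, and mean $0$ to every other pull. The first two schedules have the same law as under $(\Delta,0)$, so $Q(H)$ is bounded away from zero.

On $H$, the squared differences between $Q$ and either of $(0,\pm\Delta)$ sum to at most $2vL$ before the last round. The event $\{T_1\ge T/2\}$ has probability $O(L/T)$ under $(0,\Delta)$. The event $\{T_2\ge T/2\}$ has probability $O(L/T)$ under $(0,-\Delta)$. Lemma A.1 gives $Q(H\cap\{T_i\ge T/2\})\to0$ for $i=1,2$. These two events cover $H$, which is a contradiction. ∎

## Appendix B: Proof of the Regret Bound of Algorithm 1

**Proof of Theorem 3.2.** Put $p=\exp(-L^{1/4}/2)$. Choose $T_0(K)$ so that all $T\ge T_0(K)$ satisfy
$$L\ge1,\qquad K(n+2N)\le\sqrt{KT}<T,\qquad 2N(3Kp+2K/T)\le1.$$

Generate the rewards behind $X_i$, $Y_i$ and $Z_i$ from three independent sequences for each arm. Then $Z_i$ is defined for all $i$, and $Y_i$ for all $i\in F$, whether or not it is observed. Define
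$$E_X=\{|X_i-\mu_i|\le\eta\ \ \forall i\},\quad E_Y=\{Y_i\le\mu_i+\eta\ \ \forall i\in F\},\quad E_Z=\{|Z_i-\mu_i|\le\eta\ \ \forall i\}.$$
Their complements have probability at most $2Kp$, $Kp$ and $2K/T^2$. For $E_Y$ we condition on Stage I and use $s_i\ge n$.

Write $R_\mu(T)=I_1+I_2$, where $I_1$ is the regret of Stages I–III and $I_2$ is that of Stage IV.

**Bounding term $I_1$.** Every arm gets at most $n+2N$ pulls in Stages I–III. This gives the second entry of the minimum in (3). It also gives the first entry when $\Delta_i<26\eta$, because then
$$2N\le 8L/\eta^2+2\le8\cdot26^2L/\Delta_i^2+2\qquad\text{and}\qquad\min\{1,\eta/\Delta_i\}\ge1/26.$$

On $E=E_X\cap E_Y\cap E_Z$, every $i\in F$ satisfies
$$Z_\ell-Y_i\ge\mu_\ell-\mu_i-2\eta\ge D_i-4\eta.$$
So all of $F$ is tested and discarded. On $E$ we also have $D_i\ge\max_kX_k-6\eta-X_i\ge\Delta_i-8\eta$. An arm with $\Delta_i\ge26\eta$ therefore lies in $F$, and its number of pulls is
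$$n+s_i\le2n+\frac{2L}{(\Delta_i-13\eta)^2}\le2n+\frac{2L}{\Delta_i^2}\Big(1+\frac{78\eta}{\Delta_i}\Big).$$
Here we used $(1-x)^{-2}\le1+6x$ for $0\le x\le1/2$. The event $E^c$ adds at most $2N\,\mathbb P(E^c)\le1$ expected pulls per arm.

**Bounding term $I_2$.** Fix an optimal arm $i^*$. On $E_X$ we have $D_{i^*}\le2\eta$, so $\mathbb P(i^*\in F)\le2Kp$. If $E_Z$ holds and $i^*$ is discarded, then
$$Y_{i^*}\le\mu_{i^*}-(D_{i^*}-5\eta).$$
Given any outcome of Stage I with $i^*\in F$, this inequality has probability at most $1/T$, by the choice of $s_{i^*}$.

Let $E'$ be the event that $E_Z$ holds and $i^*$ is not discarded. We have shown that
$$\mathbb P(E'^c)\le\frac{2Kp}T+\frac{2K}{T^2}.$$
This is at most $1/T$, and it is $o(1/T)$. On $E'$, the set $V$ contains $i^*$ and only arms with gap at most $4\eta$. Hence $I_2\le R^{\mathcal B}_\mu(T)+\max_i\Delta_i$.

**Completing the proof.** Adding the two bounds gives (3). On a fixed instance, all positive gaps exceed $26\eta$ for large $T$. Then $R^{\mathcal B}_\mu(T)=0$, and the asymptotic bound follows.

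Now let $m=1$, let the best arm be unique, and let $T$ be large. On $E$ all other arms are discarded in round 2, so three rounds are used. On $E'$ we have $|V|=1$, so at most four are used. There are never more than $T$ rounds. The expected number is thus at most $3+\mathbb P(E^c)+T\,\mathbb P(E'^c)=3+o(1)$. ∎

**Proof of Corollary 3.4.** With $m=1$, Stages I–III take at most three rounds. For $T<T_0(K)$ there is nothing to prove. Otherwise it suffices to bound the sum in (3) when all gaps are at most $1$.

That sum is at most $cKL^{3/2}\le c\sqrt{KT}$. If $\Delta_i\ge T^{-1/4}$, its $i$-th term is $O(L/\Delta_i)$, and $L\le2\log(T\Delta_i^2)$. If $\Delta_i<T^{-1/4}$, its $i$-th term is at most $cL^{3/2}T^{-1/2}/\Delta_i=O(1/\Delta_i)$. ∎

## Appendix C: Round and Switch Complexity of Grouped DETC

We prove Theorem 3.3. For $T<T_0(K)$, the policy $\mathcal B_q$ uses at most $q+1$ rounds and $q(K-1)+1$ switches, which is within budget. Assume from now on that $T\ge T_0(K)$.

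**Rounds.** For $j<m$, (4) gives $u_{j+1}=(q+1)u_j-\Gamma$. Therefore
$$0<\frac{u_m}{(q+1)^{m-1}}=K-1-\Gamma\sum_{j=1}^{m-1}(q+1)^{-j}.$$
By (2), this forces $m\le M-q-3$. When $S=\infty$ we have $m=1$, and the same bound holds. The four stages use at most $1+m+1+(q+1)\le M$ rounds.

**Switches.** Stage I uses $K-1$ switches. Let $G_J$ be the last group tested.

Each arm has at most one block in Stage II and at most one in Stage III. Only arms of $G_J$ can have both. The Stage II block of arm $K$ needs no switch. So Stages II and III use at most $K-1+x$ switches, where $x$ counts the switches into arms of $G_J$ in Stage III.

If Stage II ends on an arm of $G_J$, that arm is either discarded or continued without a switch, so $x\le g_J-1$. Otherwise $J=1$ and $G_1\subseteq\{K\}$, so $x\le1$.

The groups before $G_J$ are full and have been discarded. Exactly $u_J+1$ arms lie outside them. These include the arm on which Stage II ends and all arms pulled later. Each elimination round of $\mathcal B_q$ therefore adds at most $u_J$ switches, and the commitment adds at most one. The total is at most
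$$2K-2+\max\{g_J,2\}+qu_J\le2K-2+\Gamma=S,$$
because $g_J+qu_J\le\Gamma$ and $2+q(K-1)\le\Gamma$.

**Worst-case regret.** The case $q=0$ is trivial. For $q\ge1$, the sum in (3) is at most $c\sqrt{KT}\le cK\kappa$, so it remains to bound $R^{\mathcal B_q}_\mu(T)$.

Except with probability $2Kq/T^2$, every complete block in round $j$ of $\mathcal B_q$ has its average within $w_j$ of its mean, for all $j\le q$. In that case an optimal arm stays active, and all arms active after round $j$ have gap at most $4w_j$.

The first round costs at most $2K\kappa$. Since $t_{j+1}\le2\kappa\sqrt{t_j}$, each later elimination round costs at most $4Kt_{j+1}w_j\le16K\kappa\sqrt L$. Since $T\le K\kappa\sqrt{t_q}$, the commitment costs at most $4Tw_q\le8K\kappa\sqrt L$. The exceptional event costs at most $2q$. Finally, $K\kappa=K^{1-\alpha_q}T^{\alpha_q}$. ∎

## Appendix D: Proof of Theorem 4.1

If $q\ge1$, all limits are taken along the horizons in (H2). Let $T_i(r)$ count the pulls of arm $i$ in rounds $1,\dots,r$. It is $\mathcal F_r$-measurable.

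For $\gamma\in(0,1)$, define
$$b_1=\gamma,\qquad b_{j+1}=\beta+b_j/2+\gamma\quad(1\le j\le q).$$
This sequence is increasing. For $q\ge1$,
$$b_{q+1}=\beta/\alpha_{q-1}+\gamma(2-2^{-q}).$$
So we can fix $\gamma$ with $b_{q+1}<1$. Put $\varepsilon=\gamma/4$.

### D.1 The Budget Needed to Resolve a Tie

**Lemma D.1.** *Fix $C>0$ and $\nu\in[1/2,3/4]^K$ whose set $U$ of optimal arms has $|U|\ge2$. Let $Q$ be an environment whose squared differences from $\nu$ sum to at most $\varepsilon L$ on every run. Let $r_0$ be the first round by the end of which every arm of $U$ has more than $CL$ pulls. With $Q$-probability tending to one, $r_0$ exists and*
$$r_0\le M-q-1,\qquad \#\{\text{switches by the end of round }r_0\}\le S-1-q(|U|-1).$$

*Proof.* Put $h_0=\lfloor CL\rfloor+1$ and $h_j=\lceil T^{b_j}\rceil$ for $1\le j\le q+1$. For large $T$ we have $h_0<\dots<h_{q+1}\le T/K$.

Suppose that all $S$ switches have been used by the end of round $r$, and that this round ends on arm $i$. Then all later pulls must go to $i$, and we let $T_i^+(r)$ be $T_i(r)$ plus their number. In every other case let $T_i^+(r)=T_i(r)$. The variable $T_i^+(r)$ is $\mathcal F_r$-measurable and is at most $T_i$.

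For $i\in[K]$, $k\in U$ and $0\le j\le q$, let $E_{ikj}$ be the event that some round $r$ satisfies
$$T_k(r-1)<h_j\qquad\text{and}\qquad T_i^+(r)\ge h_{j+1}.$$
Let $\rho$ be the first such round. We claim that $Q(E_{ikj})\to0$.

Set $\delta=\min\{1/4,\sqrt{\varepsilon/C}\}$ if $j=0$, and $\delta=T^{-b_j/2}$ if $j\ge1$. Let $P$ be the instance $\nu+\delta e_k$ if $i\ne k$, and $\nu-\delta e_k$ if $i=k$. In both cases arm $i$ has gap at least $\delta$. The second case uses $|U|\ge2$. Hence
$$P(E_{ikj})\le\frac{R_P(T)}{\delta h_{j+1}}\le T^{-\gamma+o(1)}.$$
For $j=0$ this follows from (H1), since $P$ is then a fixed instance. For $j\ge1$ it follows from (H2).

On $E_{ikj}$, the squared differences between $Q$ and $P$ before round $\rho$ sum to at most
$$2\varepsilon L+2\delta^2(h_j-1)\le4\varepsilon L=\gamma L.$$
Lemma A.1 with $v=\gamma/2$ and $w=\gamma$ proves the claim.

Now consider a run on which none of these finitely many events occurs. By the end of the last round, some arm has at least $T/K\ge h_{q+1}$ pulls. So every arm of $U$ has at least $h_q$ pulls before the last round.

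For $0\le j\le q$, let $r_j$ be the first round by the end of which all arms of $U$ have at least $h_j$ pulls. These rounds exist, and $r_q\le M-1$. Some arm of $U$ has fewer than $h_j$ pulls before round $r_j$, so
$$T_i^+(r_j)<h_{j+1}\qquad\text{for all }i\in[K].\tag{5}$$

For $j<q$, (5) shows that every arm of $U$ is pulled during rounds $r_j+1,\dots,r_{j+1}$. Thus $r_{j+1}>r_j$, and these rounds contain at least $|U|-1$ switches. For $j=q$, (5) gives $\sum_iT_i^+(r_q)<T$. So at most $S-1$ switches have been used by the end of round $r_q$. Both conclusions follow. ∎

### D.2 Typical Runs on an Instance with a Small Gap

Fix the following constants, in this order:
$$A=64K^4C_0,\qquad d\in(0,1/4]\ \text{ with }\ KAd^2\le\varepsilon,\qquad C=\max\{A,\ 4K^2C_0/d^2\}.$$
Let $\mu^z=(1/2,\dots,1/2)+de_z$. Call a run *$z$-regular* if it has these two properties:

- **(i)** whenever $T_i(r)>AL$, every arm $k\ne i$ has $T_k(r-1)\ge1$;
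- **(ii)** $AL<T_i\le CL$ for every $i\ne z$.

**Lemma D.2.** *Under $\mu^z$, the run is $z$-regular with probability at least $1-1/(2K)-o(1)$.*

*Proof.* Fix $i\ne k$. A violation of (i) by this pair is decided before any reward of arm $k$ is seen. Its probability is therefore unchanged if the mean of arm $k$ is raised to $1$. In the new instance all other arms have gap at least $1/4$. By (H1), its regret is at most $(4KC_0+o(1))L$. The violation thus has probability at most $16KC_0/A+o(1)$. Summing over pairs gives at most $1/(4K)+o(1)$.

Under $\mu^z$ the regret is at most $(KC_0/d+o(1))L$. So the upper bound in (ii) fails with probability at most $KC_0/(d^2C)+o(1)\le1/(4K)+o(1)$.

For the lower bound in (ii), fix $i\ne z$ and let $P=\mu^z+2de_i$. Under $P$ all arms other than $i$ have gap at least $d$, so $P(T_i\le AL)=O(L/T)$. On this event, the squared differences between $P$ and $\mu^z$ sum to at most $4d^2AL\le2\varepsilon L$. Lemma A.1, applied at the last round, shows that the event has probability $o(1)$ under $\mu^z$. ∎

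### D.3 The Second Condition in (2)

The first pull does not depend on the instance. After passing to a subsequence of horizons, some fixed arm $z$ is pulled first with probability at least $1/K$. Under $\mu^z$, with probability at least $1/(2K)-o(1)$, the run starts with $z$ and is $z$-regular.

On such a run, let $y\ne z$ be the last arm to receive its first pull. By (i), every other arm has at most $AL$ pulls at that moment. By (ii), for large $T$ the policy later leaves $y$. Let $t$ be the first time after that moment at which it pulls another arm.

At least $K$ switches have occurred by time $t$. Before time $t$, every arm has at most $CL$ pulls, and $z$ has at most $AL$.

Let $Q$ give mean $1/2+d$ to the first $\lfloor AL\rfloor$ pulls of $z$, and mean $1/2$ to all other pulls. On the event above, the coupled run in $Q$ has the same actions through time $t$.

Lemma D.1 applies to $Q$ with $\nu=(1/2,\dots,1/2)$ and $U=[K]$. So for large $T$, with positive probability, the coupled run also satisfies the conclusions of that lemma. On such a run all $K$ arms are pulled from time $t$ to the end of round $r_0$, which takes at least $K-1$ further switches. Hence
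$$2K-1\le S-1-q(K-1).$$
This is the second condition in (2).

### D.4 The First and Third Conditions in (2)

**Extracting the groups.** Let $\tau_i$ be the time of the first pull of arm $i$, or $\infty$ if there is none. Consider the instance $(1/2,\dots,1/2)$. After passing to a subsequence, some fixed arm $z$ satisfies $\tau_z=\max_i\tau_i$ with probability at least $1/K$. This event is decided before any reward of $z$ is seen, so it has the same probability under $\mu^z$.

Thus under $\mu^z$, with probability at least $1/(2K)-o(1)$, the run is $z$-regular and $z$ is the last arm to receive its first pull. Arm $z$ is indeed pulled on such a run, by (ii).

On such a run, each $i\ne z$ has a first round $r$ with $T_i(r)>AL$. Let $\sigma_1<\dots<\sigma_m$ be the distinct rounds that occur in this way, and let $G_j$ be the set of arms whose round is $\sigma_j$. By (i), arm $z$ is first pulled before round $\sigma_1$. In particular, $\sigma_j\ge j+1$.

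There are finitely many ordered partitions of $[K]\setminus\{z\}$. After passing to a further subsequence, one fixed partition $(G_1,\dots,G_m)$ arises in this way on an event $H$ whose probability is bounded away from zero. Put
$$g_j=|G_j|,\qquad u_j=g_j+\dots+g_m,\qquad u_{m+1}=0.$$

**Creating a tie at group $j$.** Fix $j\le m$ and let $U=\{z\}\cup G_j\cup\dots\cup G_m$. Let $\nu$ equal $1/2+d$ on $U$ and $1/2$ elsewhere. Let $\sigma$ be the first round $r$ with $T_i(r)>AL$ for some $i\in U\setminus\{z\}$.

Define $Q$ to use the means $\mu^z$ before round $\sigma$, and the means $\nu$ from round $\sigma$ on. This is an environment because $\sigma$ is a stopping time. Its squared differences from $\nu$ sum to at most $KAd^2L\le\varepsilon L$, so Lemma D.1 applies.

On $H$, the coupled run in $Q$ has $\sigma=\sigma_j$, and it has the same schedules through that round. For large $T$, with positive probability, it also satisfies the conclusions of Lemma D.1. Fix such a run.

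By (ii), each arm of $U\setminus\{z\}$ has at most $CL$ pulls at the end of round $\sigma_j$. Therefore
$$j+2\le\sigma_j+1\le r_0\le M-q-1.\tag{6}$$

We now count switches in three disjoint periods.

- Up to the first pull of $z$, there are at least $K-1$ switches.
- After that pull and by the end of round $\sigma_j$, the policy switches into every arm of $G_1\cup\dots\cup G_j$. This gives at least $K-1-u_j+g_j$ switches.
- In rounds $\sigma_j+1,\dots,r_0$, it pulls all $u_j$ arms of $U\setminus\{z\}$. This gives at least $u_j-1$ switches.

The total is at least $2K-3+g_j$. By Lemma D.1 it is at most $S-1-qu_j$. Hence
$$g_j+qu_j\le S-2K+2.\tag{7}$$

**Completing the proof.** The partition is fixed, so (7) holds for every $j\le m$. Taking $j=m$ in (6) gives $1\le m\le M-q-3$, which is the first condition in (2). Since $g_j+qu_j=(q+1)u_j-u_{j+1}$, a telescoping sum gives
$$K-1=u_1=\sum_{j=1}^m\frac{g_j+qu_j}{(q+1)^j}\le(S-2K+2)\sum_{j=1}^{M-q-3}\frac1{(q+1)^j}.$$
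This is the third condition.

Finally, suppose that (H1) is replaced by $R_\mu(T)=O(L)$ for each fixed $\mu$. The law of the first schedule does not depend on the instance, and every arm is suboptimal in some instance. So $\mathbb E[T_i(1)]=O(L)$ for all $i$. Choose $A$ so that $\max_iT_i(1)\le AL$ with probability at least $1-1/(4K)$ for large $T$, and use this property in place of (i). Then choose $d$ as before, and choose $C\ge A$ large enough for the Markov bound in Lemma D.2.

The proofs of (ii) and of Lemma D.1 use (H1) only through logarithmic regret on fixed instances, so they are unchanged. Take any $z$ and extract the groups from the $z$-regular runs. We still have $\sigma_1\ge2$, so (6) gives $M\ge q+4$. ∎

## Appendix E: Proof of the Change of Measure Lemma

Let $\delta_t$ be the mean of pull $t$ under $Q$ minus its mean under $P$. Let $\xi_t$ be the reward minus its mean under $Q$. Summing over the pulls before round $\rho$, put
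$$\Lambda=\sum_t\delta_t\xi_t,\qquad \Sigma=\sum_t\delta_t^2.$$
On $\mathcal F_\rho$ we have $dQ/dP=\exp(\Lambda+\Sigma/2)$.

Under $Q$, the $\delta_t$ are predictable and the $\xi_t$ are independent standard Gaussians. There are at most $T$ pulls, so optional stopping gives $\mathbb E_Q\exp(\lambda\Lambda-\lambda^2\Sigma/2)=1$ for every $\lambda$. For $x>0$, taking $\lambda=x/(2vL)$ yields
$$Q(\Lambda>x,\ \Sigma\le2vL)\le\exp\Big(-\frac{x^2}{4vL}\Big).$$
Consequently
$$Q(E)\le e^{vL+x}P(E)+\exp\Big(-\frac{x^2}{4vL}\Big).$$
With $x=(w-v)L/2$, both terms tend to zero. This proves Lemma A.1. ∎
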